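# Assigning Reviewers Who Have No Copies: An Asymptotically Optimal Policy for Conditionally Independent Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A journal must give each arriving paper to $K$ free reviewers, who are then unavailable until they finish. Gurushankar's Whittle index for this problem has an optimality guarantee in a fluid limit. That guarantee copies a fixed pool infinitely often, requires independent scores with finitely many values, and assumes a global attractor. A real pool contains one copy of each person.

We prove a guarantee for the pool as given. Let $\bar D$ be the mean number of arrivals during one review, $\rho<1$ the load, and $L$ the logarithm of the sum of the pool size and the longest review time. For independent scores with arbitrary known distributions, a randomized policy built on an additive index earns a fraction $1-O\big((L/\bar D)^{1/3}/(1-\rho)\big)$ of the reward of the best online policy. No replication, finite support or attractor is assumed. The bound extends to scores that are independent given the paper's topic, with $\bar D$ counting arrivals on the rarest topic. We also show that in this regime the Whittle index can lose 10% of the optimum, even with independent scores.

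## 1 Introduction

A journal may have thousands of reviewers and still have only a few who suit a given paper. Whether one of those few is free is a matter of chance, and this chance need not average out as the journal grows.

Gurushankar (2026a) models the problem as a restless bandit and derives the Whittle index
$$W(s,r)=s-\bar D\,\mathbb E[(S_r-s)^+]$$
for giving reviewer $r$ a paper of score $s$. Theorem 3 of that paper states that the index is asymptotically optimal when scores are independent and finite-valued and the fluid dynamics have a global attractor. A later paper proves asymptotic optimality of a Lagrangian index, LAG, for finitely many paper types under a non-degeneracy condition (Gurushankar 2026b).

Both results fix the instance and let the number of copies of each reviewer tend to infinity. Every paper then has many equally good reviewers, so the difficulty described above disappears. To our knowledge, the earlier guarantees for an arbitrary unreplicated pool with fixed $K$ lose a constant factor.

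We let each reviewer bid a probability of receiving the paper. One linear program chooses the bids so that they can be honored against a Poisson number of rivals. The policy then honors them exactly, which makes each reviewer's calendar a Markov chain of its own and removes the need for an attractor.

We make three contributions.

- For independent scores and load $\rho<1$, the policy loses a fraction $O\big((L/\bar D)^{1/3}/(1-\rho)\big)$ of the online optimum. The constant is absolute, and every reviewer may have a different score distribution. The exponent becomes $1/2$ if an optimal policy leaves every reviewer free a constant fraction of the time.
- The same bound holds for scores that are independent given a topic, with $\bar D$ counting arrivals on the rarest topic. This gives an additive guarantee for scores that depend in a Lipschitz way on a few latent factors, including rank-one scores.
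- On instances with independent scores where our loss vanishes, Whittle can lose a constant fraction of the optimum and Greedy almost all of it. The linear program behind LAG can overestimate the optimum by a constant factor.

## 2 Related Work

**Reusable resources.** Dickerson et al. (2021) obtain a competitive ratio arbitrarily close to $1/2$ for unit-capacity resources when arrivals may be rejected. With many identical units, static policies are asymptotically optimal (Levi and Radovanović 2010), and rates faster than ours are known (Balseiro, Ma, and Zhang 2023). The closest work is that of Gurushankar (2026a,b). LAG already ranks reviewers by score minus a price, but takes its prices from a different program.

**The online benchmark.** Without reuse, approximating the best online matching policy within some constant factor is hard, both for ordered arrivals (Papadimitriou et al. 2021) and for i.i.d. arrivals (Teng and Yang 2026). Our positive result relies on conditional independence across reviewers.

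**Restless bandits.** Weber and Weiss (1990) and Verloop (2016) assume a global attractor. Hong et al. (2023, 2024) avoid it by following simulated arms or by fixing a priority order on the arms. Our calendar and our numbering of reviewers adapt these two ideas. Zhang, Hong, and Wang (2025) allow all $R$ arms to differ and prove a per-arm gap of $O(R^{-1/2})$ for budgets proportional to $R$. With a fixed budget $K$, the entire per-arm reward is at most $K/R$.

**Auctions and rounding.** Our upper bound uses the polymatroid view of interim allocations (Border 1991; Alaei et al. 2012). Poisson constraints strengthen a matching program in Huang and Shu (2021), and bidding against a fixed population appears in mean-field auctions (Iyer, Johari, and Sundararajan 2014). Discarding a winner in order to hit a target probability is the attenuation technique used by Dickerson et al. Our concentration lemma is a martingale analogue of the read-$k$ inequality of Gavinsky et al. (2015).

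## 3 Model

We use the model of Gurushankar (2026a). There are $R$ reviewers, all initially free. In each step a paper arrives with probability $\lambda$, carrying an independent draw $S\in[0,1]^R$ from a known distribution. It generates $K$ reviews, which must go to distinct free reviewers. Giving one to reviewer $r$ earns $S_r$.

A review that starts in step $t$ occupies its reviewer during steps $t,\dots,t+D$. Durations are i.i.d. on $\{1,\dots,D_{\max}\}$, independent of the papers, and unknown when the review is assigned. A paper that cannot be assigned joins a first-in-first-out queue, whose head is assigned as soon as $K$ reviewers are free.

**Definition 1 (Topic model).** Each paper has a topic $Z\in[M]$ with $\Pr[Z=z]=\omega_z>0$. Given $Z$, the scores $S_1,\dots,S_R$ are independent.

Independent scores are the case $M=1$. Every finitely supported score distribution is also a topic model. We treat the topic as observed, since otherwise it can be sampled from its conditional law given $S$. Write
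$$\bar D=\lambda\mathbb E[D],\qquad B=K\bar D,\qquad \rho=B/R,\qquad N=\bar D\min_z\omega_z,$$
$$\Lambda=R+D_{\max}+1,\qquad L=\log\Lambda .$$

A policy may randomize and may use the whole past, the scores and topics of arrived papers, and the residual times of reviews under way. Its value $\mathrm{Val}(\pi)$ is the lower limit of its expected average reward per step, and $\mathrm{OPT}=\sup_\pi \mathrm{Val}(\pi)$. A policy is *$\sigma$-available* if, for every reviewer, the expected fraction of steps at whose start the reviewer is free has lower limit at least $\sigma$.

## 4 The Bid Index

In this section scores take finitely many values, with $f_{rz}(s)=\Pr[S_r=s\mid Z=z]$. General scores are first rounded down, as specified in the proof of Theorem 1. The construction has parameters $\varepsilon,\sigma>0$ satisfying
$$\sigma\varepsilon^2N=L,\qquad \varepsilon\le\sigma\le c_0,\qquad \varepsilon\le c_0(1-\rho). \tag{1}$$
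The main choice is $\sigma=\varepsilon=(L/N)^{1/3}$. We put $\eta=(C_1+1)\varepsilon$, where $C_1$ is the absolute constant of Lemma 6, and take $c_0$ to be a sufficiently small absolute constant.

For $\theta\in(0,1)$, define $u(\theta)$ by $\Pr[\mathrm{Poisson}(u(\theta))<K]=\theta$. A reviewer who is outranked by a Poisson number of rivals with this mean finishes in the top $K$ with probability $\theta$. To leave room for fluctuations, set
$$\delta(\theta)=\frac{\varepsilon}{\sqrt{\theta(1-\theta)}},\qquad \kappa(\theta)=\big(1-42\,\delta(\theta)\big)^+u(\theta).$$
Let $J=\lceil\varepsilon^{-2}\rceil$, and consider the grid $\{1/J,\dots,(J-1)/J\}$. The set $\Theta$ of *bids* consists of the grid points at which $\kappa$ is positive and strictly larger than at every higher grid point.

**Definition 2 (Bid program).** The variables are $q_r$ and $m_{rz}(s,\theta)\ge0$ for $\theta\in\Theta$. Put
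$$x_r=\sum_{z,s,\theta}\omega_z\,\theta\, m_{rz}(s,\theta),\qquad V_r=\sum_{z,s,\theta}\omega_z\, s\,\theta\, m_{rz}(s,\theta).$$
Then $\mathrm{LP}$ is the maximum of $\sum_rV_r$ subject to
$$\sum_\theta m_{rz}(s,\theta)\le q_rf_{rz}(s)\quad\text{for all } r,z,s, \tag{P1}$$
$$\sum_{r,s}\sum_{\theta'\ge\theta}m_{rz}(s,\theta')\le\kappa(\theta)\quad\text{for all } z \text{ and }\theta\in\Theta, \tag{P2}$$
$$q_r=1-\bar Dx_r\ge\sigma\quad\text{for all } r, \tag{P3}$$
$$(1-2\eta)K\le\sum_rx_r\le K. \tag{P4}$$

Here $q_r$ is the planned availability of reviewer $r$, and $x_r$ is its planned chance of receiving a paper. The program's size is polynomial in $R$, $M$, $\bar D$ and the number of score values. It is solved once.

Fix an optimal solution. On a paper of topic $z$ with $S_r=s$, reviewer $r$ *bids* $\theta$ with probability $m_{rz}(s,\theta)/(q_rf_{rz}(s))$, and bids $0$ otherwise.

**Lemma 1 (Index).** *There are prices $c_r$ such that, on every paper, $S_r-c_r>S_{r'}-c_{r'}$ implies that $r$ bids at least as much as $r'$ almost surely.*

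The policy keeps a calendar in which each reviewer is *open* or *booked*. A booking of length $D$ made in step $t$ covers steps $t+1,\dots,t+D$. Let $a_r=\lambda x_r/q_r$, and let $p_{rz}(\theta)$ be the probability that $r$ bids at least $\theta$ on topic $z$. A set $Q$ of reviewers is *safe* if
$$\sum_{r\in Q}p_{rz}(\theta)\le(1-\delta(\theta))\,u(\theta)\quad\text{for all } z\text{ and }\theta\in\Theta .$$

**Definition 3 (Bid policy).** Number the reviewers so that $V_r/q_r$ is nondecreasing. Initialize their calendars independently, each from the stationary law of the chain that books an open reviewer with probability $a_r$ for a length distributed as $D$. In each step, let $Q$ be the open set.

1. *Nominate.* If $Q$ is safe and a paper arrives, the members of $Q$ draw their bids independently. A reviewer bidding $\theta>0$ is shortlisted if fewer than $K$ others bid at least $\theta$. Let $\alpha_r(\theta)$ be the probability of this event given $Q$ and the topic, averaging over the others' scores and bids. A shortlisted reviewer is nominated with probability $\theta/\alpha_r(\theta)$.
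2. *Book.* If the paper is assigned on arrival, tie each nominee to a different one of its reviews. The nominee is booked until that review ends, whoever performs it. If the paper must wait, book its nominees for freshly sampled lengths and tie nothing. If $Q$ is unsafe, nominate nobody, and book each $r\in Q$ independently with probability $a_r$ for a freshly sampled length, whether or not a paper arrives.
3. *Assign.* When a paper is assigned, each review tied to a free nominee goes to that nominee. Each remaining review is a *fallback* and goes to the lowest-numbered free reviewer.

The policy does not look at residual review times.

**Lemma 2 (Calibration).** *If $Q$ is safe, then $\alpha_r(\theta)\ge\theta$ and there are at most $K$ nominees. Given any past, an open reviewer $r$ is booked in the current step with probability exactly $a_r\le1/9$. At every step, $r$ is open with probability $q_r$.*

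We defer all proofs to the supplementary material.

## 5 Theoretical Guarantees

### Independent reviewers and topic models

**Theorem 1.** *There is an absolute constant $C$ with the following property. On every topic-model instance with $\rho<1$, the Bid policy with $\sigma=\varepsilon=(L/N)^{1/3}$ satisfies*
$$\mathrm{Val}(\mathrm{Bid})\ \ge\ \Big(1-\frac{C}{1-\rho}\Big(\frac LN\Big)^{1/3}\Big)\mathrm{OPT}.$$
*If $\mathrm{OPT}$ is attained by a $\sigma_0$-available policy, then with parameters chosen using $\sigma_0$, the term $(L/N)^{1/3}$ can be replaced by $(L/(\sigma_0N))^{1/2}$.*

For independent scores, $N=\bar D$. When the parameters violate (1), the bound is vacuous and any policy may be used.

The theorem rests on two lemmas, both for finite-valued scores under (1). The first says that no policy gains much over the program by coordinating which reviewers are free together. The second says that the program's value can nearly be collected.

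**Lemma 3.** *Let $\pi$ be a policy, and suppose that $\sigma=\varepsilon$ or that $\pi$ is $\sigma$-available. Then the bid program is feasible and $\lambda\,\mathrm{LP}\ge(1-\eta)(\mathrm{Val}(\pi)-\varepsilon\,\mathrm{OPT})$.*

**Lemma 4.** *If the bid program is feasible, then $\mathrm{Val}(\mathrm{Bid})\ge(1-\varepsilon)\big(1-\frac{10\eta}{1-\rho}\big)\lambda\,\mathrm{LP}$.*

### Correlated reviewers

**Corollary 1 (Latent factors).** *Suppose $S_r=\psi_r(A,\xi_r)$, where $A\in[0,1]^k$ and $\xi_1,\dots,\xi_R$ are mutually independent, and each $\psi_r$ is $1$-Lipschitz in $A$ for the maximum norm. If $\rho<1$, the Bid policy on a discretized instance satisfies*
$$\mathrm{OPT}-\mathrm{Val}(\mathrm{Bid})\le\frac{C'\lambda K}{1-\rho}\Big(\frac L{\bar D}\Big)^{1/(k+4)}$$
*for an absolute constant $C'$.*

Rank-one scores are the case $k=1$. On the rank-one instances behind Theorem 5 of Gurushankar (2026a), Whittle loses nearly $1/2$ per paper however large $\bar D$ is.

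The fluid scaling of that paper takes $n$ copies of each reviewer and of the arrival stream. To place it in our model, we spread each step's arrivals over $n$ sub-steps and let reviews last $nD$ sub-steps. This preserves $\rho$, multiplies $\bar D$ by $n$, and gives $L=O(\log n)$.

**Corollary 2 (Fluid scaling).** *In this scaling, with $\rho<1$, the loss per paper of the Bid policy tends to zero. This holds if all $nR$ scores are independent. It also holds for an arbitrary joint score distribution if copies share their score.*

### Limits of the existing policies and bounds

For $\lambda=K=1$ and $D=d$, with no blocking, the occupancy program of Gurushankar (2026b) is the following. For each score vector $v$, choose a probability distribution $(y_{vr})_r$ over reviewers with
$$y_{vr}\le 1-d\,\mathbb E[y_{Sr}],$$
so as to maximize $\mathbb E[\sum_rS_ry_{Sr}]$. Call its value $\mathrm{OCC}$.

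**Theorem 2.** *For each statement below and every sufficiently large $d$, there is an instance with independent scores, $\lambda=K=1$, $D=d$ and $2d\le R\le3d+1$ on which the statement holds.*

1. $\mathrm{Val}(\mathrm{Whittle})\le0.9\,\mathrm{OPT}$.
2. $\mathrm{Val}(\mathrm{Greedy})\le(6/d)\,\mathrm{OPT}$.
3. $\mathrm{OPT}\le0.87\,\mathrm{OCC}$.

On these instances the Bid policy earns $\big(1-O((\log d/d)^{1/3})\big)\mathrm{OPT}$. Theorem 1 is therefore false for Whittle and for Greedy, and it cannot be proved by comparison with the occupancy program.

## 6 Conclusion

Near-optimal assignment does not require interchangeable reviewers. At a fixed load below one, it suffices that scores be independent given the topic and that each topic receive many more than $L$ papers during a review.

Our policy solves a linear program, which the Whittle index avoids, and it needs the score distribution. The constants are large, so the theorem gives no numerical guarantee at the size of a present-day journal, and we report no experiments. We do not know whether the exponent $1/3$ can be improved in general, or whether the index $S_r-c_r$ suffices without the calendar and the randomization.

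# Supplementary Material

Sections A–D assume (1). Put $\Delta=D_{\max}+1$. For small $c_0$, the number $\Lambda$ exceeds any required absolute constant, and
$$K\le\varepsilon^2B,\qquad R-K\ge(1+5\varepsilon)B,\qquad \max\{M,\ J,\ \varepsilon^{-2},\ 1/\lambda\}\le\Lambda .$$
We repeatedly use that a Bernoulli variable of mean $p$ is stochastically dominated by a Poisson variable of mean $p/(1-p)$.

## A Proofs for the bid index

**Proof of Lemma 1.** Fix $q$ at its optimal value. Then $m$ is optimal subject to (P1), (P2) and the equalities $x_r=(1-q_r)/\bar D$. Take optimal multipliers $c_r$ for the equalities, and optimal multipliers for (P2). By duality there are functions $P_z$, with $P_z(0)=0$, such that $m$ maximizes
$$\sum_{r,z,s,\theta}\omega_z\big[\theta(s-c_r)-P_z(\theta)\big]m_{rz}(s,\theta)$$
over nonnegative $m$ satisfying (P1).

Every bid made with positive probability therefore maximizes $\theta(s-c_r)-P_z(\theta)$ over $\Theta\cup\{0\}$. If indices $I,I'$ lead to bids $\theta,\theta'$ on the same topic, adding the two optimality inequalities gives $(\theta-\theta')(I-I')\ge0$. ∎

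**Proof of Lemma 2.** If $K+1$ reviewers were shortlisted, the lowest bidder among them would have $K$ others bidding at least as much. So there are at most $K$ nominees.

By (P3), $x_r\le1/\bar D$ and $q_r\ge\sigma$. Hence $a_r\le1/(\sigma N)\le1/9$, and for $\theta\in\Theta$,
$$p_{rz}(\theta)\le\frac{x_r}{\omega_z\theta q_r}\le\frac{\varepsilon^2}{L\theta}\le\delta(\theta)^2\le\delta(\theta). \tag{2}$$
If $Q$ is safe, the number of others bidding at least $\theta$ is thus dominated by a Poisson variable of mean $u(\theta)$. This gives $\alpha_r(\theta)\ge\theta$.

Given the topic, the others' bids are independent of $r$'s score and bid. A bid of $\theta$ therefore leads to nomination with probability exactly $\theta$, whatever $r$'s score. Averaging gives booking probability $\lambda x_r/q_r=a_r$. At an unsafe step this holds by definition.

In all cases the lengths of new bookings are independent copies of $D$, given the past and the set of reviewers booked. This remains true if the past includes the durations of all reviews of earlier papers and of all earlier bookings, and from now on we include them. The remaining booking time of $r$ is thus a stationary Markov chain with respect to the full history. Its probability of being open is $1/(1+a_r\mathbb E[D])=q_r$. ∎

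## B The queue

Attach each review's duration to it when its paper arrives. Start times then depend on neither the policy nor the scores. Gurushankar (2026b) makes the corresponding observation for a loss model.

Let $U(t)$ count the reviews that arrive in steps $v<t$ and have $D+1\ge(1-\varepsilon)(t-v)$. Let $\bar s=\frac1R\sum_r\mathbb E[S_r]$.

**Lemma 5.** *For every $t$, we have $\Pr[U(t)>(1+5\varepsilon)B]\le\Lambda^{-40}$, and the queue is nonempty at the end of step $t$ with probability at most $\Lambda^{-17}$. Moreover $\mathrm{OPT}\ge\lambda K\bar s/2$.*

**Proof.** The variable $U(t)$ is a sum of independent terms in $[0,K]$, with mean at most $(B+K)/(1-\varepsilon)\le(1+2\varepsilon)B$. By the Chernoff bound, the first probability is at most $e^{-\varepsilon^2\bar D}\le e^{-L/\sigma}\le\Lambda^{-40}$.

*Long waits.* We use Kingman's exponential supermartingale. Let $G_i\in[0,K\Delta]$ be the sum of $D+1$ over the reviews arriving in step $i$. Its mean is at most $B+K\le(1-\varepsilon)(R-K)$. Convexity and $e^\varepsilon-1\le\varepsilon/(1-\varepsilon)$ give
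$$\mathbb E\exp\big(\varepsilon(G_i-(R-K))/(K\Delta)\big)\le1 .$$
By the maximal inequality for nonnegative supermartingales,
$$G^*=\max_{v_0\le v}\sum_{i=v_0}^{v-1}\big(G_i-(R-K)\big)$$
exceeds $yK\Delta/\varepsilon$ with probability at most $e^{-y}$.

Suppose a paper arrives in step $v$ and waits $w\ge1$ steps. Let $v_0\le v$ be minimal such that the queue is nonempty at the end of each of the steps $v_0,\dots,v+w-1$. More than $R-K$ reviewers are occupied in each of these steps. Reviews begun before $v_0$ supply at most $R\Delta$ of this work, and the rest arrived in steps $v_0,\dots,v-1$. Thus $(R-K)w\le R\Delta+G^*$. Since $R\le2(R-K)$ and $K/\varepsilon\le R-K$,
$$\Pr[\text{a paper arrives in step } v\text{ and waits more than }x]\le e^{2-x/\Delta}. \tag{3}$$

*Any wait.* Write $t_i$ and $w_i$ for the arrival time and wait of paper $i$. Suppose the queue is nonempty at the end of step $t$. Among papers that have arrived by $t$, choose $j$ maximizing $w_j-\varepsilon(t-t_j)$. A paper still waiting makes this quantity positive, so $w_j>\varepsilon(t-t_j)$. Also $w_i\le w_j+\varepsilon(t_j-t_i)$ for every earlier paper $i$.

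In step $t_j+w_j-1$, more than $R-K$ reviews of earlier papers are in progress. Each satisfies $t_i+w_i+D\ge t_j+w_j-1$, and hence $D+1\ge(1-\varepsilon)(t_j-t_i)$. So $U(t_j)>R-K$. Summing over $\ell=t-t_j$ and using (3), the queue is nonempty with probability at most
$$\sum_{\ell\ge0}\min\{\Lambda^{-40},e^{2-\varepsilon\ell/\Delta}\}\le\Lambda^{-20}\sum_{\ell\ge0}e^{1-\varepsilon\ell/(2\Delta)}\le\Lambda^{-17}.$$

*The bound on OPT.* Assign uniformly random free reviewers. By symmetry each paper receives a uniformly random $K$-set, independent of its scores. This earns at least $(\lambda-\Lambda^{-17})K\bar s\ge\lambda K\bar s/2$. ∎

## C Proof of the upper bound

Let $g(\mu)=\mathbb E\min\{K,\mathrm{Poisson}(\mu)\}$. This function is increasing and concave, with $g(0)=0$ and $g'(\mu)=\Pr[\mathrm{Poisson}(\mu)<K]$.

Let $b(\mu)$ be the largest grid point $\theta$ with $\kappa(\theta)>\mu$, or $0$ if there is none. Then $b$ is nonincreasing and takes values in $\Theta\cup\{0\}$, and
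$$\{\mu\ge0:b(\mu)\ge\theta\}=[0,\kappa(\theta))\quad\text{for }\theta\in\Theta. \tag{4}$$
Put $\tilde g(\mu)=\int_0^\mu b$, which is nondecreasing and concave.

**Lemma 6.** *There is an absolute constant $C_1$ such that $\tilde g\ge(1-C_1\varepsilon)g$.*

**Proof.** Since $u$ is the inverse of $g'$, we have $g(\mu)=\int_0^1\min\{\mu,u(\theta)\}\,d\theta$. Let $\Gamma$ be a sum of $K$ independent unit exponentials, so that $\theta=\Pr[\Gamma>u(\theta)]$ and $\mathbb E\Gamma^3\le6K^3$. Markov's inequality, applied to $\mathrm{Poisson}(u(\theta))$ and to $\Gamma^3$, gives
$$K(1-\theta)\le u(\theta)\le2K\theta^{-1/3}. \tag{5}$$
It follows that $g(\mu)\ge\frac12\min\{\mu,K\}$ and $\min\{\mu,u(\theta)\}\le4\theta^{-1/3}g(\mu)$.

For every grid point $\theta$, we have $b\ge\theta$ on $[0,\kappa(\theta))$. Hence $\tilde g(\mu)\ge\frac1J\sum_\theta\min\{\mu,\kappa(\theta)\}$, with the sum over the grid. As $u$ is decreasing,
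$$g(\mu)-\tilde g(\mu)\le\int_0^{1/J}\min\{\mu,u(\theta)\}\,d\theta+\frac{42}J\sum_\theta\delta(\theta)\min\{\mu,u(\theta)\}.$$
The right side is at most
$$g(\mu)\Big(6J^{-2/3}+\frac{168\,\varepsilon}J\sum_\theta\theta^{-5/6}(1-\theta)^{-1/2}\Big).$$
The Riemann sums are bounded uniformly in $J$, and $J^{-2/3}\le\varepsilon$. ∎

We need the following theorem of Edmonds (1970). Let $h$ be a nondecreasing submodular function on a finite set, with $h(\emptyset)=0$. Every $y\ge0$ satisfying $y(\mathcal T)\le h(\mathcal T)$ for all subsets $\mathcal T$ is a convex combination of *greedy vectors*. A greedy vector is obtained from a list of distinct elements $e_1,\dots,e_j$ by giving $e_i$ the value $h(\{e_1,\dots,e_i\})-h(\{e_1,\dots,e_{i-1}\})$, and giving unlisted elements $0$.

**Proof of Lemma 3.** *Frequencies.* Take limits of time averages along a sequence of horizons on which all the following converge. Let $\bar q_r$ be the average probability that $r$ is free at the start of a step. Let $\lambda\omega_zy_{rz}(s)$ be the average probability that a paper of topic $z$ with $S_r=s$ arrives and is given to $r$ in the same step. Put $\bar x_r=\sum_{z,s}\omega_zy_{rz}(s)$.

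A duration is independent of the decision to assign the review, so $\bar D\bar x_r\le1-\bar q_r$. In particular,
$$\sum_sy_{rz}(s)\le1/N. \tag{6}$$

By Lemma 5, $(1-\varepsilon)K\le\sum_r\bar x_r\le K$. Whether a paper waits is independent of its scores, so papers that wait earn at most $\Lambda^{-17}R\bar s\le\varepsilon\,\mathrm{OPT}$ per step. Therefore
$$\lambda\sum_{r,z,s}\omega_z\,s\,y_{rz}(s)\ge\mathrm{Val}(\pi)-\varepsilon\,\mathrm{OPT}. \tag{7}$$
Define $q_r=1-(1-\eta)\bar D\bar x_r$. Then $q_r\ge\max\{\eta,\bar q_r\}\ge\sigma$.

*A bound for every set.* Fix $z$ and a set $\mathcal T$ of pairs $(r,s)$. Let
$$y(\mathcal T)=\sum_{(r,s)\in\mathcal T}y_{rz}(s),\qquad p_r=\sum_{s:(r,s)\in\mathcal T}f_{rz}(s),\qquad \mu=\sum_rq_rp_r .$$
We claim that
$$(1-\varepsilon)\,y(\mathcal T)\le g(\mu). \tag{8}$$
If $g'(\mu)<\varepsilon$, then $g(\mu)\ge(1-\varepsilon)K$, and (8) follows from $y(\mathcal T)\le K$.

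Suppose $g'(\mu)\ge\varepsilon$. Call $r$ *light* if $p_r\le\varepsilon$, and let $\mu_0=\sum_{r\text{ light}}q_rp_r$. Condition on the free set at the start of a step and on an arrival of topic $z$. The number of free light reviewers with $(r,S_r)\in\mathcal T$ is dominated by a Poisson variable of mean $\sum_{r\text{ free, light}}p_r/(1-\varepsilon)$. The paper takes at most $K$ of them. By Jensen's inequality over the free set and over time, light reviewers contribute at most
$$g\big(\mu_0/(1-\varepsilon)\big)\le g(\mu_0)/(1-\varepsilon)$$
to $y(\mathcal T)$. This step allows any correlation among reviewers' availabilities.

If $\ell$ reviewers are not light, they contribute at most $\ell/N$ by (6). They also add at least $\sigma\varepsilon\ell$ to $\mu$, so concavity gives
$$g(\mu)-g(\mu_0)\ge g'(\mu)\,\sigma\varepsilon\ell\ge\sigma\varepsilon^2\ell\ge\ell/N .$$
Adding the two contributions proves (8).

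*Constructing bids.* By (8) and Lemma 6,
$$(1-\eta)\,y(\mathcal T)\le h(\mathcal T):=\tilde g\Big(\sum_{(r,s)\in\mathcal T}q_rf_{rz}(s)\Big).$$
The function $h$ is nondecreasing and submodular, so $(1-\eta)y$ is a convex combination of greedy vectors.

For one greedy vector, place its listed pairs on consecutive intervals of $[0,\infty)$, starting at $0$ and giving $(r,s)$ length $q_rf_{rz}(s)$. Let $m_{rz}(s,\theta)$ be the length of the part of that interval on which $b=\theta$, and let it be zero for unlisted pairs. Then (P1) holds, (P2) follows from (4), and $\sum_\theta\theta\,m_{rz}(s,\theta)$ is the greedy vector's coordinate.

Taking the convex combination for each topic gives $m$ satisfying (P1), (P2) and
$$\sum_\theta\theta\,m_{rz}(s,\theta)=(1-\eta)y_{rz}(s).$$
Thus $x_r=(1-\eta)\bar x_r$, which gives (P3) and (P4). The bound on the objective follows from (7). ∎

## D Proof of the policy's guarantee

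Calendars are dependent, because reviewers compete for the same papers. They still concentrate, because a safe step books at most $K$ reviewers.

**Lemma 7.** *Fix a step $t$. Let the $X_r$ be the indicators of being open at $t$, or let them be the indicators of being booked at $t$. Let $H=\sum_rh_rX_r$ with $0\le h_r\le\beta$, and let $\mu=\mathbb EH$. For $0<\delta\le1$,*
$$\Pr\big[|H-\mu|>\delta\mu+40K\beta L/\delta\big]\le2\Lambda^{-20}.$$

**Proof.** Let $\vartheta=\pm\delta/\beta$. Reveal the initial calendars, and then reveal each step in two stages: first who is booked, then for how long. Let $\Phi_r$ be the conditional expectation of $e^{\vartheta h_rX_r}$. By Lemma 2 it depends only on $r$'s own calendar. We show that $\prod_r\Phi_r^{1/(2K)}$ is a supermartingale.

The initial calendars, the lengths of new bookings, and the bookings at an unsafe step are conditionally independent across reviewers. At those stages the claim follows from Jensen's inequality.

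It remains to treat the first stage of a safe step, where only open reviewers' factors change. Let $Y_r$ indicate that the open reviewer $r$ is booked. Then $\Phi_r$ is multiplied by
$$\frac{\gamma_r^{Y_r}}{1+a_r(\gamma_r-1)}$$
for some $\gamma_r\in[1/e,e]$ determined by the past. At most $K$ of the $Y_r$ equal $1$, so the AM–GM inequality gives
$$\prod_r\gamma_r^{Y_r/(2K)}\le1+\frac1K\sum_rY_r(\sqrt{\gamma_r}-1).$$
The conditional mean of the right side is at most $\exp\big(\frac1K\sum_ra_r(\sqrt{\gamma_r}-1)\big)$.

Since $a_r(\sqrt{\gamma_r}+1)^2\le1$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\log\big(1+a_r(\gamma_r-1)\big)\ge a_r(\gamma_r-1)-a_r(\sqrt{\gamma_r}-1)^2=2a_r(\sqrt{\gamma_r}-1).$$
This proves the supermartingale property. Using $e^x\le1+x+x^2$ for $|x|\le1$, we conclude that
$$\mathbb Ee^{\vartheta H/(2K)}\le\prod_r\big(\mathbb Ee^{\vartheta h_rX_r}\big)^{1/(2K)}\le\exp\Big(\frac{\vartheta\mu+\vartheta^2\beta\mu}{2K}\Big).$$
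Markov's inequality for each sign of $\vartheta$ completes the proof. ∎

**Proof of Lemma 4.** A fallback can occupy an open reviewer and so cause further fallbacks. We show that, with high probability, this affects only low-numbered reviewers.

Let $k_0$ be the least $k$ with $\sum_{r\le k}q_r>10\eta B$. It exists because $\sum_rq_r\ge R-B>10\eta B$. Let $H_k(v)$ be the number of reviewers $r>k$ who are booked at step $v$. By Lemma 2, (P3) and (P4),
$$(1-2\eta)B-k+\sum_{r\le k}q_r\ \le\ \mathbb EH_k(v)\ \le\ B. \tag{9}$$

*Calm steps.* Call step $v$ *calm* if:

- (a) its open set is safe;
- (b) the queue is empty at the end of step $v-1$;
- (c) $U(v)\le(1+5\varepsilon)B$;
- (d) $H_k(v)\ge\mathbb EH_k(v)-2\varepsilon B$ for all $k\in[R]$.

These conditions are determined by the history before step $v$.

For (a), fix $z$ and $\theta\in\Theta$. Apply Lemma 7 with $h_r=p_{rz}(\theta)$ and $\delta=\delta(\theta)$. By (2) we may take $\beta=\varepsilon^2/(L\theta)$. By (P2) the mean is at most $(1-42\delta)u(\theta)$. By (5),
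$$40K\beta L/\delta=40\delta K(1-\theta)\le40\delta u(\theta).$$
The safety inequality therefore fails with probability at most $2\Lambda^{-20}$.

For (d), take $\beta=1$ and $\delta=\varepsilon$, and note that $40KL/\varepsilon\le40\sigma\varepsilon B\le\varepsilon B$. With Lemma 5 and a union bound, a step fails to be calm with probability at most $\Lambda^{-16}$.

Fix $t$ large enough that $t_0=t-(2R+2)\Delta\ge1$. Let $\mathcal E_t$ be the event that steps $t_0,\dots,t$ are all calm. It fails with probability at most $\Lambda^{-13}\le\varepsilon\sigma$. Assume $\mathcal E_t$ for the next two parts.

*Counting reviews.* Let $t_0+\Delta\le v\le t$. By (a) and (b), every review begun before $v$ and still in progress was assigned on arrival, and every booking covering $v$ is tied to such a review. There are at most $U(v)\le R-K$ of these reviews, so a paper arriving in step $v$ does not wait.

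For $k\ge k_0$, consider the reviews in progress during step $v$ that are not tied to a reviewer above $k$. By (c), (d) and (9), their number is at most
$$U(v)+K-H_k(v)\le k-\sum_{r\le k}q_r+(8\varepsilon+2\eta)B<k. \tag{10}$$

*Tracing fallbacks.* Suppose a fallback goes to reviewer $k\ge k_0$ in a step $v\in[t_0+\Delta,t]$. Reviewers $1,\dots,k$ are then all occupied. By (10), one of their reviews is tied to some $k'>k$.

That review began in a step $v'\in(v-\Delta,v]$ and was not given to $k'$. So $k'$ was occupied by another review at that time. The other review was not tied to $k'$, since otherwise $k'$ would have been booked and could not have been nominated. It was therefore a fallback. We have found a fallback given to a reviewer $k'>k$ in a step of $(v-2\Delta,v]$.

Now suppose some $r\ge k_0$ is open but occupied at the start of step $t$. It holds a fallback begun after $t-\Delta$. Applying the preceding argument $R$ times stays within $[t_0+\Delta,t]$ and produces $R+1$ distinct reviewers, which is impossible. Hence on $\mathcal E_t$, every nominee $r\ge k_0$ in step $t$ receives the paper.

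*Reward.* Condition on a past in which $\mathcal E_t$ holds and $r\ge k_0$ is open. A bid of $\theta$ succeeds with probability $\theta$, so $r$'s nomination earns $\lambda V_r/q_r$ in expectation. Such a past has probability at least $q_r-\varepsilon\sigma\ge(1-\varepsilon)q_r$. The expected reward in step $t$ is thus at least $(1-\varepsilon)\lambda\sum_{r\ge k_0}V_r$.

Finally, $V_r/q_r$ is nondecreasing in $r$, so
$$\sum_{r<k_0}V_r\le\frac{\sum_{r<k_0}q_r}{\sum_rq_r}\,\mathrm{LP}\le\frac{10\eta B}{R-B}\,\mathrm{LP}\le\frac{10\eta}{1-\rho}\,\mathrm{LP}.\qquad∎$$

## E Proofs of the main results

We use one coupling observation. Suppose two instances differ only in their score vectors $S$ and $S'$, and these are coupled with $\mathbb E\max_r|S_r-S'_r|\le\tau$. A policy for either instance can be run on the other by sampling the missing scores and topic from their conditional law. Its availabilities are unchanged, and its value changes by at most $\lambda K\tau$.

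**Proof of Theorem 1.** For the first bound, take $\sigma=\varepsilon=(L/N)^{1/3}$. For the second, take $\sigma=c_0\sigma_0$ and $\varepsilon=(L/(\sigma N))^{1/2}$. If this gives $\varepsilon>\sigma$, then $(L/N)^{1/3}<\varepsilon$ and the first bound already suffices. In either case the claim is vacuous for large $C$ when $\varepsilon>c_0(1-\rho)$. We may therefore assume (1), and also $\bar s>0$.

Round all scores down to multiples of $\varepsilon\bar s$. This gives a finite-valued topic model with the same $N$ and no larger optimum. By the coupling observation and Lemma 5, a policy $\pi$ for the original instance yields one for the rounded instance of value at least $\mathrm{Val}(\pi)-2\varepsilon\,\mathrm{OPT}$.

Run the Bid policy on the rounded scores. Its true reward is at least its rounded reward, so Lemmas 3 and 4 give
$$\mathrm{Val}(\mathrm{Bid})\ge(1-\varepsilon)\Big(1-\frac{10\eta}{1-\rho}\Big)(1-\eta)\big(\mathrm{Val}(\pi)-3\varepsilon\,\mathrm{OPT}\big).$$
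For the first bound, take the supremum over $\pi$. For the second, take $\pi$ to be the assumed optimal policy. ∎

**Proof of Corollary 1.** Let $j=\lfloor(\bar D/L)^{1/(k+4)}\rfloor$. Since $\mathrm{OPT}\le\lambda K$, we may assume $j\ge2$. Cut $[0,1]^k$ into $j^k$ equal cubes. Replace $A$ by the center of its cube if that cube has probability at least $j^{-k-1}$. Otherwise replace it by the center of a fixed most likely cube.

The second case has probability at most $1/j$, so the new scores satisfy $\mathbb E\max_r|S_r-S_r'|\le2/j$. They form a topic model with $N\ge\bar Dj^{-k-1}\ge Lj^3$. By Theorem 1 and two uses of the coupling observation, the loss is at most
$$\frac{\lambda K}{j}\Big(\frac{C}{1-\rho}+4\Big).$$
Finally, $1/j\le2(L/\bar D)^{1/(k+4)}$. ∎

**Proof of Corollary 2.** If all scores are independent, apply Theorem 1 with $M=1$. If copies share their score, apply Corollary 1 with $A$ equal to the original score vector, whose dimension does not depend on $n$. ∎

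**Proof of Theorem 2.** A *specialist* independently scores $1$ with probability $1/d$ and scores $s_0$ otherwise. An *outsider* always scores $0$. After step $d$, exactly $d$ reviewers are occupied at the start of each step, and no paper ever waits.

*Part 1.* Take $2d$ specialists with $s_0=0.49$, and $d+1$ outsiders. A specialist has Whittle index $1$ at score $1$ and index $0.49-0.51<0$ at score $0.49$. An outsider has index $0$, and one is always free. So Whittle earns $1$ if a free specialist scores $1$, and earns $0$ otherwise.

If its value is $x$, the average number of free specialists along a suitable sequence of horizons is $d(2-x)$. Jensen's inequality gives
$$x\le1-(1-1/d)^{d(2-x)}.$$
Since $1-e^{-1.27}<0.72$, this forces $x\le0.73$ for large $d$. Greedy always has at least $d$ free specialists, so $\mathrm{OPT}\ge1-0.51/e>0.812$. The ratio is below $0.9$.

*Part 2.* Take $d+1$ specialists with $s_0=1/d$, and $d+1$ outsiders. Greedy always uses a specialist. Eventually exactly one specialist is free at each step, so Greedy earns at most $2/d$.

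Consider instead using a specialist exactly when a free one scores $1$. With $F\le d+1$ specialists free, concavity shows that this earns
$$1-(1-1/d)^F\ge(1-1/e)\,F/(d+1).$$
The value $x$ of this policy therefore satisfies $x\ge(1-1/e)(1-x)$, so $\mathrm{OPT}\ge x>1/3$.

*Part 3.* Take $2d$ specialists with $s_0=0$, and no outsiders. Exactly $d$ are free at each step after step $d$, so $\mathrm{OPT}=1-(1-1/d)^d\to1-1/e$.

In the occupancy program, split a paper equally among the reviewers scoring $1$ when there are at least two. When there is exactly one, give it $1/2$ and split the rest equally among the others. When there are none, split equally among everyone. By symmetry $\mathbb E[y_{Sr}]=1/(2d)$, and every share is at most $1/2$, so this solution is feasible.

The number of reviewers scoring $1$ converges to $\mathrm{Poisson}(2)$, so the value of this solution tends to $1-2e^{-2}$. The claim follows from $(1-e^{-1})/(1-2e^{-2})<0.87$. ∎
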